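# Gradient Sliding Is Unavoidable: The Optimal Order of Oracle Calls in Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known lower bounds for minimizing a convex sum $f+g$ say how many calls each oracle needs. We determine which *orders* of calls work. Let $f$ and $g$ have Hölder continuous (sub)gradients, and let $N_f,N_g$ be their complexities when minimized alone. Up to absolute constants, a schedule of calls admits an $\varepsilon$-accurate method if and only if it contains, as a subsequence, $P$ rounds of $N_f/P$ calls to $f$ and $N_g/P$ calls to $g$, for an explicit $P$. Necessity holds for randomized methods that choose their order adaptively. Sufficiency is attained by one deterministic method that knows neither the schedule nor any smoothness parameter. The characterization extends to any fixed number of components, and it gives a formula for the best accuracy attainable with arbitrary inner loop lengths.

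**Keywords.** composite optimization, gradient sliding, oracle complexity, universal methods

**MSC codes.** 90C25, 90C60, 68Q25

## 1. Introduction

This paper concerns the composite problem
$$F^*=\min_{x\in X}F(x),\qquad F=f_1+\dots+f_m. \tag{1.1}$$
The set $X\subset\mathbb R^d$ is closed and convex, and lies within Euclidean distance $R$ of a given $x_0\in X$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and there are $\nu_i\in[0,1]$ and $M_i>0$ with
$$D_i(y,x):=f_i(y)-f_i(x)-\langle f_i'(x),y-x\rangle\le \tfrac{M_i}{1+\nu_i}\|y-x\|^{1+\nu_i} \tag{1.2}$$
for all $x,y\in\mathbb R^d$ and $f_i'(x)\in\partial f_i(x)$. A *call* to $f_i$ at $x\in X$ returns its value and a subgradient. When $m=2$ we also write $f,g$ for the components.

The Hölder condition (1.2) ranges from nonsmooth functions ($\nu_i=0$) to smooth ones ($\nu_i=1$). For an accuracy $\varepsilon\le\varepsilon_0:=\min_iM_iR^{1+\nu_i}$, put
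$$N_i=\Big(\frac{M_iR^{1+\nu_i}}{\varepsilon}\Big)^{\frac{2}{1+3\nu_i}},\qquad P_i=\Big(\frac{M_iR^{1+\nu_i}}{\varepsilon}\Big)^{\frac{1}{1+\nu_i}}, \tag{1.3}$$
so that $1\le P_i\le N_i$. Minimizing $f_i$ alone in high dimension takes $\Theta(N_i)$ calls [5, 12, 13]. The second number has a geometric meaning: $f_i$ is within $\varepsilon$ of an affine function on every ball of radius $R/P_i$.

Gradient sliding attains these counts for a sum by placing an inner loop of calls to $f$ between consecutive calls to $g$. Lan [9] treated nonsmooth $f$ and smooth $g$, and Lan and Ouyang [11] treated two smooth functions. Nested versions cover $m$ smooth [8] or Hölder [14] components with known constants. Wu, Ouyang, Zhang and Luo [18] gave a parameter-free method, PFUGS, for Hölder $f$ and smooth $g$. Much of their work goes into keeping the inner loop lengths $T_1,T_2,\dots$ in balance with the estimated constants.

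This suggests a question. Is the balance a requirement of the analysis, or of the problem? More generally, *what accuracy is attainable when the order of the calls is prescribed?*

Existing lower bounds do not answer this. They control the number of calls [8, 16], the number of communication rounds [1], both at once through two independent hard functions [15], or the depth and size of a dependency graph [17]. To our knowledge, none distinguishes two sequential schedules with the same call counts and the same number of switches between oracles.

### 1.1. Challenges of arbitrary schedules and our contributions

There are two obstacles. The first is that the standard hard functions do not combine well. The max function of [12] forces many calls to $f$, but they can all be made in one inner loop. Alternating chains [1, 16] force many switches, but each link costs only one call. We need an instance that makes every link expensive without a large Hölder constant.

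The second obstacle is algorithmic. Nested sliding switches oracles about $\min\{N_f,N_g\}$ times, which is too often when neither component is smooth. The right number turns out to be
$$P:=\min\{P_f,P_g\}.$$
For $\nu_f=\nu_g=0$ and known constants, this number is attained by communication sliding [10]. The exponent $1/(1+\nu)$ also governs the matrix–vector complexity of $\ell_{1+\nu}$ regression [19], where an explicit smoothing is available.

We make three contributions.

First, we show that *any* sequence of calls that is short enough, and has few enough switches, can be forced. There is a random convex instance that can be solved only by making those calls in that order.

Second, we give methods whose call sequences meet the same two limits up to constants. For $m=2$ the method makes $O(N_f)$ and $O(N_g)$ calls with $O(P)$ switches, given only $\varepsilon$ and $R$. Hence, up to constants, a schedule works exactly when it contains
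$$\big(\mathtt f^{\,N_f/P}\,\mathtt g^{\,N_g/P}\big)^{P}$$
as a subsequence. A similar statement holds for every fixed $m$.

Third, in the setting of [18] with $LR^2\le MR^{1+\nu}$, where $g$ is $L$-smooth and $f$ is $(M,\nu)$-Hölder, we find the minimax error for inner loop lengths $T_1,\dots,T_K$. Below the level $LR^2$, it is of order
$$\Phi=\min_{1\le j\le K}\Big\{\frac{LR^2}{j^2}+\frac{MR^{1+\nu}}{\Sigma_j^{(1+3\nu)/2}}\Big\}, \tag{1.4}$$
where $\Sigma_j$ is the sum of the $T_k$ after the $j-1$ largest are discarded.

For example, take $\nu=0$ and unit constants. Then $K$ loops of length $K^3$ give error $\Theta(K^{-2})$. If instead $\sqrt K$ loops are arbitrarily long and the others have length $K$, the error is $\Theta(K^{-1})$. The second schedule can have as many switches as the first and far more calls.

### 1.2. Organization and main results

Section 2 defines schedules and the sliding word. Section 3 proves the lower bound, Theorem 3.3. Section 4 gives a prototype method for $m$ components with known constants, and Section 5 gives the universal method for two components. Section 6 combines these into the main results, Theorems 6.1 and 6.2. Section 7 lists open problems. Two routine proofs are in the appendix. All implied constants are absolute unless stated otherwise.

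## 2. Preliminary: schedules and the sliding word

A *schedule* is a finite word $w$ over $\{1,\dots,m\}$. We write $v\preceq w$ if $v$ is a subsequence of $w$, not necessarily contiguous. A *run* is a maximal block of equal letters.

The *call sequence* of a method lists the oracles that it calls. A method *runs on* $w$ if its call sequence is always a subsequence of $w$. Such a method can wait until the oracle it wants comes up, so it need not know $w$.

The *minimax error* $\mathcal E(w)$ is the infimum of all $\varepsilon>0$ with the following property. For every $d$ and $X$, some randomized method runs on $w$ and, on every instance satisfying (1.2), returns $x\in X$ with $F(x)-F^*\le\varepsilon$ with probability at least $1/2$.

If $w$ has $n_i$ letters $i$, arranged in $r_i$ runs, its *load* is
$$\ell_\varepsilon(w)=\sum_i\Big(\frac{n_i}{N_i}+\frac{r_i}{P_i}\Big).$$
The exponents in (1.3) lie in $[1/2,2]$, so
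$$\ell_{\varepsilon/k^2}(w)\le\ell_\varepsilon(w)/k\qquad(k\ge1). \tag{2.1}$$

The *sliding word* $W_\varepsilon$ is built as follows. For each $i$ and each positive integer $k\le P_i$, place a block of $\lceil N_i/P_i\rceil$ letters $i$ at time $k/P_i$. Read the blocks in order of time, breaking ties by index.

**Lemma 2.1.** *We have $\ell_\varepsilon(W_\varepsilon)\le3m$. Every word $v$ with $\ell_\varepsilon(v)\le1$ satisfies $v\preceq W_\varepsilon$.*

*Proof.* The word $W_\varepsilon$ has at most $2N_i$ letters $i$ in at most $P_i$ runs. For the second claim, embed the runs of $v$ one at a time. Suppose that only blocks at times at most $s$ have been used. A run of $n$ letters $i$ fits into the next $\lceil nP_i/N_i\rceil$ blocks of letter $i$, and the last of them has time at most $s+n/N_i+1/P_i$. These increments sum to $\ell_\varepsilon(v)\le1$. ∎

**Normalization.** In Sections 3–5 and the appendix we shift and rescale so that $x_0=0$, $R=1$ and $\varepsilon=1$. Then
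$$M_i=P_i^{1+\nu_i}=N_i^{(1+3\nu_i)/2}.$$
Define the Jensen gap $J_i(x,y)=f_i(x)+f_i(y)-2f_i(\frac{x+y}2)\ge0$. The next lemma rests on the inexact-oracle view of Hölder functions [3, 13].

**Lemma 2.2.** *Under this normalization, for all $x,y$ and all choices of subgradients,*
$$D_i(y,x)\le\tfrac12P_i^2\|y-x\|^2+\tfrac12,\qquad \|f_i'(x)-f_i'(y)\|^2\le4P_i^2\big(J_i(x,y)+1\big).$$
*If $\|x-y\|\le1$, then $\|f_i'(x)-f_i'(y)\|\le3P_i^2$.*

## 3. Forcing a prescribed sequence of calls

### 3.1. Proposed hard instance

Fix a nonempty word $w=w_1\cdots w_T$ of load at most $1/3200$, and let $X$ be the unit ball. Put $\bar N_i=N_i/1600$ and $\bar P_i=P_i/1600$.

For a position $t$ with $w_t=i$, let $h_t=1/\bar P_i$ if $t$ is the first or last position of its run, and let $h_t=1/\bar N_i$ otherwise. Then
$$\sum_th_t\le1,\qquad h_t\ge1/\bar N_{w_t},\qquad 2r_i\le\bar P_i. \tag{3.1}$$
Set $h_{T+1}=0$, $\sigma_t=\sqrt{(h_t+h_{t+1})/2}$ and $\eta=1/(12T)$. Given orthonormal $v_1,\dots,v_T$, let $\phi_0\equiv1$ and $\phi_t(x)=\langle v_t,x\rangle/\sigma_t$.

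Let $\mathcal Q_i$ be the set of $q\in[0,1]^T$ that vanish where $w_t\ne i$ and are *nonincreasing* along the positions where $w_t=i$. Define
$$f_i(x)=5\max_{q\in \mathcal Q_i}\sum_{t=1}^T\Big[q_t\big(\phi_{t-1}(x)-\phi_t(x)-2\eta\big)-\frac{h_t}2q_t^2\Big]. \tag{3.2}$$

Without the monotonicity constraint, (3.2) would be a chain of Huber-type links, as in [16, 17]. With it, and without the quadratic term, the sum over a run telescopes at each extreme point, giving a max function as in [12]. Monotonicity across *all* runs lets them share one Lipschitz budget.

**Lemma 3.1.** *Each $f_i$ is convex and satisfies (1.2).*

*Proof.* Drop the index $i$ from the constants. The function is a maximum of affine functions with a unique maximizer $q$. It is therefore convex and differentiable, with
$$\nabla f_i(x)=5\sum_t\frac{q_{t+1}-q_t}{\sigma_t}v_t,\qquad q_{T+1}=0.$$
Let $q,q'$ be the maximizers at $x,x'$. Put $\xi=q-q'$, $\rho=\|x-x'\|$ and $G=\|\nabla f_i(x)-\nabla f_i(x')\|/5$. Adding the two optimality conditions gives
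$$H:=\sum_th_t\xi_t^2\le\tfrac15\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle\le G\rho .$$

Write $G^2=\sum_t(\xi_{t+1}-\xi_t)^2/\sigma_t^2=I+E$. The interior part $I$ collects the indices with $w_t=w_{t+1}=i$, and $E$ collects the others.

At an interior index, $\sigma_t^{-2}\le\bar N$. The differences $q_t-q_{t+1}$ at these indices are nonnegative and sum to at most $1$, and the same holds for $q'$. Hence
$$I\le2\bar N,\qquad I\le4\bar N\sum_t\xi_t^2\le4\bar N^2H.$$

Each nonzero term of $E$ equals $\xi_s^2/\sigma_t^2$, where $s\in\{t,t+1\}$ is an end of a run of $i$. Thus $\sigma_t^{-2}\le2\bar P$. There are at most $2r_i\le\bar P$ such terms, each $s$ occurs at most twice, and $|\xi_s|\le1$. Hence
$$E\le2\bar P^2,\qquad E\le4\bar P^2H.$$

If $I\ge E$, then $G^2\le2I$, and so
$$G\le\min\{2\bar N^{1/2},\,8\bar N^2\rho\}\le8\bar N^{(1+3\nu)/2}\rho^\nu.$$
Otherwise $G^2\le2E$, and
$$G\le\min\{2\bar P,\,8\bar P^2\rho\}\le8\bar P^{1+\nu}\rho^\nu.$$
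Since $\sqrt{1600}=40$, both cases give $5G\le M\rho^\nu$. Integrating along a segment gives (1.2). ∎

Let $f_i^k$ be defined by (3.2) with the added constraint $q_t=0$ for $t>k$. It depends only on $v_1,\dots,v_k$.

**Lemma 3.2.**

*(a) If $\phi_T(x)\le\eta$, then $F(x)-F^*>1$.*

*(b) Suppose that $|\phi_t(x)|\le\eta$ for all $t>k$. Let $k'=k+1$ if $k<T$ and $w_{k+1}=i$, and let $k'=k$ otherwise. Then $f_i$ and $f_i^{k'}$ have the same value and gradient at $x$.*

*Proof.* (a) We have $F\ge0$. The point $\sum_t\sigma_tv_t$ lies in $X$ by (3.1), and $F$ vanishes there. So $F^*=0$. Taking for $q$ the indicator of the letter $i$ in each $f_i$ gives
$$F(x)\ge5\big(1-\eta-2\eta T-\tfrac12\big)\ge\tfrac54.$$

(b) For $t\ge k+2$ the linear coefficient of $q_t$ is nonpositive. Setting all these coordinates to zero preserves membership in $\mathcal Q_i$, so they vanish at the maximizer. If $w_{k+1}\ne i$, then $q_{k+1}=0$ as well. The two maximizers therefore coincide. ∎

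### 3.2. Lower bound for arbitrary methods

We now use the random rotation technique of [2, 16].

**Theorem 3.3.** *Let $w$ have length $T\ge1$ and load $\ell_\varepsilon(w)\le1/3200$, and let $d>T$. There is a random instance of (1.1)–(1.2) with the following property. For every randomized method making at most $Q$ calls, in any adaptively chosen order,*
$$\Pr\big[\text{the output is an }\varepsilon\text{-solution and }w\not\preceq\text{the call sequence}\big]\le2T(Q+1)\exp\Big(-\frac{d-T}{T^2\max_iN_i}\Big).$$
*In particular, $\mathcal E(w')<\varepsilon$ implies $w\preceq w'$.*

*Proof.* Take $v_1,\dots,v_T$ to be a uniformly random orthonormal system. Run the method against a surrogate oracle with a counter $k$, initially $0$. On a call to $f_i$, this oracle first increments $k$ if $k<T$ and $w_{k+1}=i$, and then answers with $f_i^k$.

Call the execution *bad* if, for some $t$, a query point or the output $x$ is produced while $k<t$ and has $|\phi_t(x)|>\eta$.

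Fix $s$ and $t$. Whether the $s$-th point is produced while $k<t$, and in that case the point itself, are determined by the method's random seed and $v_1,\dots,v_{t-1}$. Given these, $v_t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. The standard spherical cap estimate bounds the probability that $|\langle v_t,x\rangle|>\eta\sigma_t$ by
$$2\exp\big(-(d-T)\eta^2\sigma_t^2/2\big).$$
Since $\sigma_t^2\ge800/\max_iN_i$, a union bound over $s$ and $t$ bounds the probability of a bad execution by the stated quantity.

If the execution is not bad, Lemma 3.2(b) shows that it coincides with the execution against the true oracle. By Lemma 3.2(a), its output can be an $\varepsilon$-solution only if the counter has reached $T$. In that case $w$ is a subsequence of the call sequence.

For the last claim, take $Q$ to be the length of $w'$ and let $d\to\infty$. ∎

The proof also covers parallel and delayed calls. Consider a fixed dependency graph as in [17], with each node labeled by a component. Give each node the largest counter among its ancestors, and increment it by the same rule. The argument then shows that some directed path must contain $w$.

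## 4. Prototype: Multirate Sliding (MS)

### 4.1. Proposed subroutines

The inner loop is the universal similar-triangles method [4, 13]. As in [9, 11], its iterates are carried over from one loop to the next.

> **Algorithm 1: inner loop.**
> Input: index $i$, weight $B\ge0$, length $a>0$, center $\zeta$, and points $\bar u,z\in X$.
>
> 1. Set $\omega=B$ and $b=a$.
> 2. While $\omega<B+a$, set $b\leftarrow\min\{b,B+a-\omega\}$ and compute
> $$\underline u=\frac{\omega\bar u+bz}{\omega+b},$$
> $$z^+=\arg\min_{u\in X}\Big\{b\langle f_i'(\underline u),u\rangle+\frac b{2a}\|u-\zeta\|^2+\frac12\|u-z\|^2\Big\},$$
> $$\bar u^+=\frac{\omega\bar u+bz^+}{\omega+b}.$$
> If $(\omega+b)D_i(\bar u^+,\underline u)\le\frac12\|z^+-z\|^2+b$, accept the step and set $(\omega,\bar u,z,b)\leftarrow(\omega+b,\bar u^+,z^+,2b)$. Otherwise set $b\leftarrow b/2$.
> 3. Output the final points $\bar u',z'$, and $\hat u=a^{-1}\sum bz^+$, summed over accepted steps.

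The loops of different components are coupled by an ADMM-type scheme in which each component has its own clock. Multirate primal–dual updates with sliding were studied by Zhang and Jaillet [20]. Component $i$ keeps two *anchors* $u_i,z_i\in X$.

> **Algorithm 2: coupling.**
> Input: $y\in X$, $B\ge0$, $\tau>0$, positive integers $p_i$, vectors $\lambda_i$, and the anchors.
>
> 1. Set $a_i=\tau/p_i$, $\bar u_i=y$ and $e_i=0$.
> 2. As $s$ goes from $0$ to $\tau$, use the current $u_i,e_i$ to define
> $$x(s)=\arg\min_{x\in X}\sum_i\Big\{\langle\lambda_i,x\rangle+\frac1{2a_i}\|x-u_i+e_i\|^2\Big\}.$$
> 3. At each time $s=a_i,2a_i,\dots,\tau$, update component $i$. Let $\hat x$ be the mean of $x(\cdot)$ on $[s-a_i,s]$. Run Algorithm 1 on $(\bar u_i,z_i)$ with weight $B+s-a_i$, length $a_i$ and center $\hat x+e_i+a_i\lambda_i$. Set
> $$(\bar u_i,z_i,u_i,e_i)\leftarrow(\bar u',\,z',\,\hat u,\,e_i+\hat x-\hat u).$$
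> 4. Output $\bar x=(By+\int_0^\tau x(s)\,ds)/(B+\tau)$, the points $\bar u_i$, and the new anchors.

The path $x(\cdot)$ is piecewise constant, and each of its values is one projection onto $X$.

### 4.2. Convergence analysis

Fix a minimizer $x^*$. Write
$$\Delta(x)=F(x)-F^*,\qquad V=\tfrac12\sum_i\big(\|x^*-u_i\|^2+\|x^*-z_i\|^2\big),\qquad\gamma_i=\tfrac{2\nu_i}{1+3\nu_i}\in[0,\tfrac12].$$

**Lemma 4.1.** *Algorithm 1 stops after $O\big(1+N_i[(B+a)^{1-\gamma_i}-B^{1-\gamma_i}]\big)$ calls.*

The proof is in the appendix. By telescoping, Algorithm 2 calls $f_i$ in at most $p_i$ runs, and the number of these calls is
$$O\big(p_i+N_i[(B+\tau)^{1-\gamma_i}-B^{1-\gamma_i}]\big). \tag{4.1}$$

**Lemma 4.2.** *The output of Algorithm 1 satisfies $(B+a)\bar u'=B\bar u+a\hat u$ and*
$$(B+a)f_i(\bar u')\le Bf_i(\bar u)+a\big(f_i(x^*)+1\big)+\langle\hat u-\zeta,x^*-\hat u\rangle+\tfrac12\|x^*-z\|^2-\tfrac12\|x^*-z'\|^2 .$$

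*Proof.* The identity follows by summing the updates of $\bar u$. In an accepted step, the test and convexity give
$$(\omega+b)f_i(\bar u^+)\le\omega f_i(\bar u)+bf_i(x^*)+b\langle f_i'(\underline u),z^+-x^*\rangle+\tfrac12\|z^+-z\|^2+b.$$
By the optimality condition for $z^+$, the third and fourth terms on the right sum to at most
$$\tfrac ba\langle z^+-\zeta,x^*-z^+\rangle+\tfrac12\|x^*-z\|^2-\tfrac12\|x^*-z^+\|^2.$$
Sum over the accepted steps and use the concavity of $u\mapsto\langle u-\zeta,x^*-u\rangle$. ∎

**Proposition 4.3.** *Let $V$ and $V'$ refer to the anchors before and after Algorithm 2. Put $\Gamma=B\Delta(y)+m\tau+V-V'$.*

*(a) The output satisfies*
$$(B+\tau)\Delta(\bar x)\le\Gamma+\tfrac12\sum_ia_i^2\|f_i'(\bar x)-\lambda_i\|^2.$$

*(b) Suppose that $m=2$, $a_1=a_2=a$ and $\lambda_1=-\lambda_2$. For $j\in\{1,2\}$ and $\tilde y=\bar u_{3-j}$,*
$$(B+\tau)\Delta(\tilde y)\le\Gamma+a^2\|f_j'(\tilde y)-\lambda_j\|^2 .$$

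*Proof.* The optimality condition for $x(s)$ is
$$0\le\sum_ia_i^{-1}\langle a_i\lambda_i+x(s)-u_i+e_i,\ x^*-x(s)\rangle.$$
Integrate it, and apply Jensen's inequality on each interval between updates of $i$. This gives
$$0\le\sum_{\text{updates}}\langle a\lambda+\hat x-u+e,\ x^*-\hat x\rangle,$$
where the component index is suppressed and $u,e$ are the values before the update.

Add the inequalities of Lemma 4.2 for all updates. With $e^+=e+\hat x-\hat u$, the two inner products belonging to one update sum to
$$\begin{aligned}&\langle a\lambda+e^+,e-e^+\rangle+\langle\hat u-u,x^*-\hat x\rangle\\
&\quad=a\langle\lambda,e-e^+\rangle+\tfrac12\big(\|e\|^2-\|e^+\|^2+\|x^*-u\|^2-\|x^*-\hat u\|^2-\|\hat x-u\|^2\big).\end{aligned}$$
This is the usual ADMM identity; see [6]. Telescoping gives, for the final values,
$$\sum_i\Big\{(B+\tau)f_i(\bar u_i)+a_i\langle\lambda_i,e_i\rangle+\tfrac12\|e_i\|^2\Big\}\le(B+\tau)F^*+\Gamma. \tag{4.2}$$
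The identity in Lemma 4.2 also gives $a_ie_i=(B+\tau)(\bar x-\bar u_i)$.

For (a), convexity yields
$$(B+\tau)f_i(\bar u_i)\ge(B+\tau)f_i(\bar x)-a_i\langle f_i'(\bar x),e_i\rangle.$$
Insert this in (4.2) and complete the square in $e_i$.

For (b), let $e=e_j-e_{3-j}$, so that $ae=(B+\tau)(\tilde y-\bar u_j)$. Convexity of $f_j$ and the bound $\|e_1\|^2+\|e_2\|^2\ge\|e\|^2/2$ show that the left side of (4.2) is at least
$$(B+\tau)F(\tilde y)+a\langle\lambda_j-f_j'(\tilde y),e\rangle+\tfrac14\|e\|^2 .$$
Completing the square finishes the proof. ∎

### 4.3. Complexity of MS

The error in Proposition 4.3 is small when $\lambda_i$ is a subgradient at a good point. We therefore refresh it in stages, in the spirit of the snapshots of [7].

> **Algorithm 3: MS.**
> Call each $f_i$ at $x_0$, and choose an integer $n_0$ with $2^{n_0}>\max_iP_i$. For $n=n_0,n_0-1,\dots,0$:
>
> 1. If $P_i\ge2^n$, declare $i$ *active* and set $\lambda_i=f_i'(y_{n+1})$ and $p_i=\lceil5P_i2^{-n}\rceil$.
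> 2. Otherwise replace $f_i$, for this stage, by its linearization at $x_0$, and set $\lambda_i=f_i'(x_0)$ and $p_i=1$.
> 3. Run Algorithm 2 with $B=0$, $\tau=4^{-n}$, and $y$ and all anchors equal to $x_0$. Set $y_n=\bar x$.
>
> Output $y_0$.

**Theorem 4.4.** *MS returns an $8m\varepsilon$-solution. It calls each $f_i$ at most $O(N_i)$ times, in $O(P_i)$ runs.*

*Proof.* Let $\Delta_n=\Delta(y_n)$. By Lemma 2.2, the objective of stage $n$ lies between $F-m4^n$ and $F$ on $X$.

The proof of (4.2) uses only that $x^*\in X$, with $F^*$ read as the objective value at $x^*$. So Proposition 4.3(a) applies to the stage objective with the original $x^*$. Since $V\le m$, Lemma 2.2 gives
$$\Delta_n\le m+2m4^n+\sum_{i\text{ active}}\frac{2\tau P_i^2}{p_i^2}\big(J_i(y_n,y_{n+1})+1\big).$$
No component is active at $n=n_0$, so $\Delta_{n_0}\le3m4^{n_0}$.

For $n<n_0$, each coefficient in the sum is at most $1/10$, and $\sum_iJ_i(y_n,y_{n+1})\le\Delta_n+\Delta_{n+1}$. Therefore
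$$9\Delta_n\le40m4^n+\Delta_{n+1},$$
and induction gives $\Delta_n\le8m4^n$.

Inactive components cost no calls. An active component uses $O(P_i2^{-n})$ runs and, by (4.1), $O(N_i2^{-n})$ calls. Summing over $n$ completes the proof. ∎

## 5. Universal Alternating Sliding (UAS)

MS needs the numbers $P_i$. For two components we now remove this requirement. Restarting with doubled guesses of $P$ could repeat all $N_f$ inner steps $\log P$ times. This is the cost of failed backtracking emphasized in [18]. UAS avoids it by keeping accepted progress and shortening the step after each failure.

For $j\in\{1,2\}$, the procedure $\mathrm{Trial}(j,B,\tau,p)$ runs Algorithm 2 from the current $y$ and anchors, with
$$p_1=p_2=p,\qquad\lambda_j=f_j'(y)=-\lambda_{3-j}.$$
It returns $\tilde y=\bar u_{3-j}$ and $G=\|f_j'(\tilde y)-\lambda_j\|$. Its new anchors are kept only if the trial is accepted.

> **Algorithm 4: UAS.**
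>
> 1. Set $y$ and all anchors to $x_0$. For $\tau=1,\frac14,\frac1{16},\dots$, run $\mathrm{Trial}(j,0,\tau,1)$ for $j=1,2$, until a trial has $\tau G\le1$. Accept it, and set $y=\tilde y$, $A=\tau$ and $p=1$.
> 2. While $A<1$, run $\mathrm{Trial}(j,A-\tau/8,\tau,p)$ for $j=1,2$ and test
> $$8\tau G^2\le p^2\big(J_j(\tilde y,y)+1\big). \tag{5.1}$$
>    - If some trial passes, accept one that does. Replace $y$ by whichever of $\tilde y$ and $(\tilde y+y)/2$ has the smaller value of $F$. Set $A\leftarrow A+\tau$, and then $\tau\leftarrow4\tau$.
>    - If neither passes, set $\tau\leftarrow\tau/4$.
>    - In both cases, set $p\leftarrow2p$.
> 3. Output $y$.

Throughout step 2 we have $\tau\le4A$, so the weight $B=A-\tau/8$ is at least $A/2$.

**Proposition 5.1.** *After every acceptance, $A\Delta(y)+V\le3+3A$.*

*Proof.* Initially $V\le2$, so Proposition 4.3(b) gives the claim after step 1.

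Consider an acceptance in step 2, and let $y'$ be the new point. Then $\Delta(y')\le\Delta(\tilde y)$ and
$$J_j(\tilde y,y)\le J_1(\tilde y,y)+J_2(\tilde y,y)\le\Delta(\tilde y)+\Delta(y)-2\Delta(y').$$
Proposition 4.3(b) and (5.1) yield
$$(A+\tfrac78\tau)\Delta(\tilde y)\le(A-\tfrac\tau8)\Delta(y)+2\tau+V-V'+\tfrac\tau8\big(\Delta(\tilde y)+\Delta(y)-2\Delta(y')+1\big).$$
Rearranging gives $(A+\tau)\Delta(y')+V'\le A\Delta(y)+V+3\tau$. ∎

**Theorem 5.2.** *Given only $\varepsilon$ and $R$, UAS returns a $6\varepsilon$-solution. It makes $O(N_f)$ calls to $f$ and $O(N_g)$ calls to $g$, in $O(P)$ runs.*

*Proof.* At termination $A\ge1$, so the accuracy follows from Proposition 5.1. For the counts, apply Lemma 2.2 to the index $j$ with $P_j=P$.

*Step 1.* The test passes once $\tau\le1/(3P^2)$. So there are $O(1+\log P)$ trials, and the accepted $\tau$ is at least $1/(12P^2)$. By (4.1), each trial makes $O(1+N_i\sqrt\tau)$ calls to $f_i$. The total is $O(N_i)$.

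*Runs in step 2.* Test (5.1) passes once $p^2/\tau\ge32P^2$. The ratio $p^2/\tau$ starts at no more than $12P^2$. A success leaves it unchanged, and a failure multiplies it by $16$. It therefore never exceeds $512P^2$.

Since $\tau<4$ in every iteration, $p=O(P)$. As $p$ doubles each time, the loop terminates and the values of $p$ sum to $O(P)$. Each iteration uses $O(p)$ runs, including those for its tests.

*Calls in step 2.* Since $A/2\le B<1$, (4.1) bounds the calls to $f_i$ in one iteration by $O(p+N_i\tau/\sqrt A)$. It remains to show that $\sum\tau/\sqrt A=O(1)$.

A success has $\tau/\sqrt A\le4(\sqrt{A+\tau}-\sqrt A)$. The final $A$ is below $5$, so the successes contribute at most $4\sqrt5$.

The consecutive failures after a success of length $\tau$ have total length at most $16\tau/3$, and they occur at a larger $A$. So they contribute at most $16/3$ times as much as that success. Failures before the first success contribute at most $4/3$. ∎

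We add two comments. First, PFUGS [18] assumes that $g$ is smooth, imposes a relation between the constants that implies $P_g\le P_f$, and has an extra logarithmic term when $f$ is smooth. Theorem 5.2 has none of these restrictions. On the other hand, PFUGS allows Bregman distances and does not need $R$.

Second, if $R$ is unknown, one can run UAS on the intersections of $X$ with balls of radii $\rho,2\rho,4\rho,\dots$, for any $\rho\le R$, and keep the best output. The bounds grow geometrically with the radius, so this adds only $O(\log(2R/\rho))$ calls and runs.

## 6. Optimal schedules

For two components, define one *round* by
$$S_\varepsilon=\mathtt f^{\,s_f}\mathtt g^{\,s_g},\qquad s_f=\lceil N_f/P\rceil,\qquad s_g=\lceil N_g/P\rceil .$$

**Theorem 6.1.** *There is an absolute constant $C$ such that, for $m=2$, every $\varepsilon\le\varepsilon_0$ and every schedule $w$:*

*(a) If $\mathcal E(w)<\varepsilon$, then $S_\varepsilon^{\lfloor P/19200\rfloor}\preceq w$. Methods that choose their order adaptively must also follow this word, in the sense of Theorem 3.3.*

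*(b) If $S_\varepsilon^{\lceil CP\rceil}\preceq w$, then UAS with input $\varepsilon/6$ runs on $w$ and returns an $\varepsilon$-solution.*

*Proof.* The word $S_\varepsilon^r$ has load at most $6r/P$, so (a) follows from Theorem 3.3.

For (b), a run of $n$ letters $i$ fits into $\lceil n/s_i\rceil\le1+nP/N_i$ rounds. By Theorem 5.2, the whole call sequence fits into $O(P)$ rounds. ∎

**Theorem 6.2.** *Let $m$ be arbitrary. Let $e(w)$ be the infimum of all $\varepsilon\le\varepsilon_0$ with $W_\varepsilon\preceq w$, or $\varepsilon_0$ if there is none. There are absolute constants $c,C>0$ such that every schedule $w$ satisfies*
$$c\,m^{-2}e(w)\le\min\{\mathcal E(w),\varepsilon_0\}\le C\,m^3e(w).$$

*Proof.* Put $k=9600m$. By Lemma 2.1 and (2.1), $W_\varepsilon$ has load at most $1/3200$ at accuracy $\varepsilon/k^2$. Theorem 3.3 then shows that $\mathcal E(w)<\varepsilon/k^2$ implies $W_\varepsilon\preceq w$. This proves the left inequality.

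For the right inequality, suppose that $W_\varepsilon\preceq w$. By Theorem 4.4, the call sequence of MS with input $\delta\le\varepsilon_0$ has $\ell_\delta\le C_1m$, for an absolute $C_1\ge1$. Take $\delta=(C_1m)^2\varepsilon$. If $\delta>\varepsilon_0$, there is nothing to prove. Otherwise the call sequence has $\ell_\varepsilon\le1$ by (2.1), so MS runs on $w$ by Lemma 2.1. Thus $\mathcal E(w)\le8m\delta$. ∎

We can now answer the question about inner loop lengths.

**Corollary 6.3.** *Let $g$ be $L$-smooth and let $f$ be $(M,\nu)$-Hölder, with $LR^2\le MR^{1+\nu}$. For $w=\mathtt f^{T_1}\mathtt g\cdots\mathtt f^{T_K}\mathtt g$ and $\Phi$ as in (1.4),*
$$\min\{\mathcal E(w),LR^2\}=\Theta\big(\min\{\Phi,LR^2\}\big).$$

*Proof.* Here $\varepsilon_0=LR^2$. For $\varepsilon\le\varepsilon_0$ we have $P=N_g=R\sqrt{L/\varepsilon}$ and $S_\varepsilon=\mathtt f^s\mathtt g$, where $s=s_f$. Let
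$$\kappa=\sum_k\min\{T_k/s,1\},$$
and let $r$ be the largest integer with $S_\varepsilon^r\preceq w$.

Different rounds use disjoint sets of inner loops, so $r\le\kappa$. Conversely, group consecutive loops greedily until their total length reaches $s$. Each group supplies a round and contributes less than $2$ to $\kappa$, and the leftover loops contribute less than $1$. So $r\ge(\kappa-1)/2$.

For every $j\le K$ we also have
$$\min\{j,\Sigma_j/s\}\le\kappa\le j-1+\Sigma_j/s. \tag{6.1}$$
The left inequality follows by considering whether the $j$-th largest $T_k$ is at least $s$.

Suppose that $\mathcal E(w)<\varepsilon\le\varepsilon_0/19200^2$. By Theorem 6.1(a), $\kappa\ge r_0:=\lfloor P/19200\rfloor=\Omega(P)$. Taking $j=\lceil r_0/2\rceil$ in (6.1) gives $\Sigma_j\ge sr_0/2=\Omega(N_f)$. Hence $\Phi=O(\varepsilon)$.

Conversely, suppose that $\varepsilon:=C^2\Phi\le\varepsilon_0$ for a large absolute constant $C$. The minimizing $j$ in (1.4) has $j\ge CP$ and $\Sigma_j\ge CN_f$. By (6.1), $\kappa\ge CP/2$, and Theorem 6.1(b) gives $\mathcal E(w)\le\varepsilon$. ∎

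The balance of inner loops is therefore a requirement of the problem. Suppose that a method in this setting succeeds with $O(N_f)$ and $O(N_g)$ calls, and that $P\ge19200$. Its successful executions on the hard instance have $\kappa=\Omega(P)$, except with vanishing probability. Loops shorter than $\theta s$ or longer than $s/\theta$ contribute only $O(\theta P)$ to $\kappa$. Taking $\theta$ small shows that the method performs $\Omega(P)$ inner loops of length $\Theta(N_f/P)$.

The characterization also settles cost models with set-up costs or volume discounts.

**Corollary 6.4.** *Let $m=2$ and $P\ge19200$. Suppose that a run of $n$ calls to $f_i$ costs $\chi_i(n)$, where $\chi_i$ is nonnegative, nondecreasing and subadditive. Among methods whose number of calls is polynomial in $d$, the optimal worst-case cost of an $\varepsilon$-solution in high dimension is*
$$\Theta\big(P\,[\chi_f(s_f)+\chi_g(s_g)]\big).$$
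*UAS attains this cost without knowing $\chi_f$ or $\chi_g$.*

*Proof.* In a word containing $S_\varepsilon^r$, the $r$ blocks of letter $i$ use disjoint sets of runs. Each set has total length at least $s_i$, so it costs at least $\chi_i(s_i)$. Theorem 6.1(a) gives the lower bound. The upper bound follows from $\chi_i(n)\le\lceil n/s_i\rceil\chi_i(s_i)$ and Theorem 5.2. ∎

## 7. Conclusion

For a fixed number of convex Hölder components, there is a single minimal order of oracle calls up to constants. Every successful schedule contains it, and containing it is enough. For two components, one method is optimal on all schedules without knowing any smoothness parameter.

We have not determined the sharp dependence on $m$ in Theorem 6.2, and our method for $m\ge3$ needs the numbers $P_i$. Non-Euclidean geometries and strongly convex objectives also remain open.

## Appendix A. Deferred proofs

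Both proofs use the following consequence of Young's inequality:
$$\frac{s^{1+\nu}}{1+\nu}\le\frac{s^2+1}2\qquad(s\ge0,\ 0\le\nu\le1). \tag{A.1}$$
We drop the index $i$.

**Proof of Lemma 2.2.** The first bound is (1.2) combined with (A.1) at $s=P\|y-x\|$.

Next let $\xi=f'(x)-f'(z)$. Convexity and the first bound give
$$0\le D(x-\xi/P^2,z)\le D(x,z)-\frac{\|\xi\|^2}{2P^2}+\frac12 .$$
Thus $\|f'(x)-f'(z)\|^2\le P^2(2D(x,z)+1)$. Apply this to $x$ and to $y$ with $z=(x+y)/2$. Since $D(x,z)+D(y,z)=J(x,y)$, the second bound follows.

If $\|x-y\|\le1$, the first bound gives $J(x,y)\le P^2/4+1$. Hence $\|f'(x)-f'(y)\|^2\le P^4+8P^2\le9P^4$. ∎

**Proof of Lemma 4.1.** Let $\beta(t)=t^\gamma/N$ and $\Lambda=N[(B+a)^{1-\gamma}-B^{1-\gamma}]$. For a trial step, put $t=\omega+b$ and $\rho=\|z^+-z\|$. Then $\|\bar u^+-\underline u\|=b\rho/t$, so
$$tD(\bar u^+,\underline u)\le b\,\Big(\frac b{\beta(t)}\Big)^{\frac{1+3\nu}2}\,\frac{(\rho/\sqrt b)^{1+\nu}}{1+\nu}.$$
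By (A.1), the step is accepted whenever $b\le\beta(t)$.

*Accepted steps.* We claim that every accepted step except the last has $b>\beta(t)/2$. Such a step is neither the first trial nor a truncated one, since accepting either would end the loop. There are two cases.

- If it follows a rejection, then $2b>\beta(\omega+2b)\ge\beta(t)$.
- If it follows an accepted step of size $b/2\le\omega$, then induction gives $b>\beta(\omega)$. Since $t\le3\omega$, we have $\beta(\omega)\ge\beta(t)/\sqrt3$.

This proves the claim. Each such step increases $N\omega^{1-\gamma}$ by at least $(1-\gamma)b/\beta(t)>1/4$. So at most $4\Lambda+1$ steps are accepted.

*Rejected steps.* Let the last rejected trial, if there is one, have size $b$. An acceptance at most doubles the trial size and a rejection halves it. So there are at most $4\Lambda+2+\log_2(a/b)$ rejections. Moreover,
$$b>\beta(B+b)\ge\sqrt{b/a}\;\beta(B+a),$$
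which gives $\sqrt{a/b}<a/\beta(B+a)\le2\Lambda$. There are therefore $O(1+\Lambda)$ trials, and each uses two calls. ∎
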